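# EXACT SAMPLE SIZES FOR THE STRONG CONSISTENCY OF WEIGHTED BOOTSTRAP MOMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X,X_1,X_2,\dots$ be i.i.d., let $r$ be a positive integer, let $0<\delta<r$, and put $\beta_0=\frac{r-\delta}{r+\delta}$. Hu stated that the bootstrap $r$th moment is strongly consistent, in the sense of conditional complete convergence, if $E|X|^{r+\delta}<\infty$ and the bootstrap sample size is $n^\beta$ with $\beta>\beta_0$. This fails for Efron's bootstrap. We show that $\beta_0$ is nevertheless the exact limit for bootstraps whose weights are independent of the data, are identically distributed, sum to one, and reproduce the normal limit at a given nondecreasing size $m(n)$. Some such bootstrap is strongly consistent for all $X$ with $E|X|^{r+\delta}<\infty$ if and only if $m(n)/n^{\beta_0}\to\infty$. The least possible order of $m(n)$ is $n^{\beta_0}(\log n)^{1-\beta_0}$ for exchangeable weights, and $n^{r/(r+\delta)}$ for nonnegative weights. When $m(n)\ge(\log n)^3$, we also find all distributions at which some exchangeable bootstrap is strongly consistent, and show that random signs succeed at every one of them.

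**KEY WORDS AND PHRASES.** Weighted bootstrap, Bootstrap sample size, Complete convergence, Permutation statistic.

**AMS SUBJECT CLASSIFICATION CODES.** Primary 60F15; secondary 62G09, 60E15.

## 1. INTRODUCTION

Let $X,X_1,X_2,\dots$ be i.i.d. with $E|X|^r<\infty$ for a positive integer $r$. Write $\mu_r=EX^r$ and $\mu_{n;r}=n^{-1}\sum_{i\le n}X_i^r$. Throughout, $m(n)$ is a nondecreasing sequence of positive integers tending to infinity.

A *scheme* is a sequence of random vectors $W_n=(W_{n1},\dots,W_{nn})$, independent of the data, such that the coordinates of each $W_n$ are identically distributed and sum to one. The coordinates may be negative and arbitrarily dependent. The bootstrap $r$th moment is
$$\mu^*_{n;r}=\sum_{i=1}^nW_{ni}X_i^r. \tag{1.1}$$
The scheme has *size* $m(n)$ if, for standard normal data, the conditional law of $\sqrt{m(n)}(\mu^*_{n;1}-\mu_{n;1})$ given the data converges weakly to $N(0,1)$ in probability. Efron's bootstrap [1] with $m(n)$ draws has size $m(n)$, by Bickel and Freedman [2]. General exchangeable weights were studied by Mason and Newton [3] and Præstgaard and Wellner [4].

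Let $P^*$ denote probability given the data. The scheme is *strongly consistent at* $X$ if, almost surely,
$$\sum_{n=1}^\infty P^*(|\mu^*_{n;r}-\mu_r|>\epsilon)<\infty\quad\text{for every }\epsilon>0. \tag{1.2}$$
By the Borel–Cantelli lemmas, this is the same as $\mu^*_{n;r}\to\mu_r$ a.s. when $W_1,W_2,\dots$ are independent. It is also the same as almost sure convergence under every joint law of these vectors.

For Efron's weights the first strong law is due to Athreya [5]. Hu [6] stated that (1.2) holds if $E|X|^{r+\delta}<\infty$, $0<\delta\le r$, and $\liminf m(n)n^{-\beta}>0$ for some
$$\beta>\beta_0:=\frac{r-\delta}{r+\delta}.$$
Further sufficient conditions were given by Csörgő [7] and by Arenal-Gutiérrez, Matrán and Cuesta-Albertos [8]. Csörgő and Wu [9] obtained the first necessary conditions, and characterized complete convergence through a relation between moments and sample size. See the survey [10].

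Hu's statement is too strong: for Efron's weights the correct condition is $\beta\ge r/(r+\delta)$. We locate the gap in the Remarks, and claim no novelty for assertions about Efron's weights alone. The question here is how small $m(n)$ can be when the weights may be chosen freely. The answer is Hu's exponent, strict inequality included, and reaching it requires negative weights when $\beta<r/(r+\delta)$.

The closest results for general weights are sufficient conditions. Chen, Zhang and Sung [11] proved a Marcinkiewicz–Zygmund law for random weights, which covers random signs when $\beta>\beta_0$. Spencer and Miller [12] made that law uniform. The normalization $n^{1/p}(\log n)^{1-1/p}$, which underlies our exchangeable threshold, is familiar from strong laws with deterministic weights [13, 14]. The main contribution of this note is the converse direction: matching lower bounds that hold for all schemes.

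## 2. RESULTS AND PROOFS

**THEOREM 2.1.** *Let $\delta>0$. A scheme of size $m(n)$ in the indicated class that is strongly consistent at every $X$ with $E|X|^{r+\delta}<\infty$ exists if and only if the condition in the table holds.*

| Class | $0<\delta<r$ | $\delta\ge r$ |
|---|---|---|
| (i) all schemes | $m(n)/n^{\beta_0}\to\infty$ | $m(n)/\log\log n\to\infty$ |
| (ii) exchangeable weights | $\liminf \dfrac{m(n)}{n^{\beta_0}(\log n)^{1-\beta_0}}>0$ | $m(n)/\log n\to\infty$ |
| (iii) nonnegative weights | $\liminf m(n)/n^{r/(r+\delta)}>0$ | $\liminf m(n)/n^{r/(r+\delta)}>0$ |

Put $V_{ni}=W_{ni}-1/n$ and $B_n=\sqrt{nm(n)}$, and let $e_1,e_2,\dots$ denote independent symmetric signs. The following schemes attain the bounds.

- The *sign scheme*, a wild bootstrap in the sense of Wu [15], has $V_{ni}=(e_i-\bar e_n)/B_n$, where $\bar e_n=n^{-1}\sum_{i\le n}e_i$.
- The *rescaled scheme*, an idea of Rao and Wu [16], has $V_{ni}=(\nu_{ni}-k/n)/\sqrt{km(n)}$. Here $\nu_{ni}$ counts the occurrences of $i$ in $k=k(n)\to\infty$ independent uniform draws from $\{1,\dots,n\}$. The choice $k=m(n)$ is Efron's bootstrap.
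- For the *block scheme*, let $J=J(n)\to\infty$ with $J=o(n)$. Place $1,\dots,n$ on a circle and, from a uniformly chosen start, mark $2J$ consecutive blocks of length $\lfloor n/(2J)\rfloor$. Let $V_{ni}$ equal $e_j/B_n$ on block $2j-1$, $-e_j/B_n$ on block $2j$, and $0$ elsewhere.

For exchangeable weights the problem can be solved one distribution at a time.

**THEOREM 2.2.** *Let $Y=X^r$ be integrable. Assume that $m(n)\ge(\log n)^3$ for large $n$, or that $P(|Y|>t)\ge e^{-\sqrt t}$ for large $t$. The following are equivalent.*

*(a) Some exchangeable scheme of size $m(n)$ is strongly consistent at $X$.*

*(b) The sign scheme is strongly consistent at $X$.*

*(c) $\sum_nP(|Y|>B_n)<\infty$ and $E\Phi_n(Y)\to0$, where*
$$\Phi_n(z)=\min\Big\{\frac{z^2\log n}{m(n)},\ |z|\sqrt{\frac n{m(n)}},\ n\Big\}.$$
*The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) hold without the assumption on $m(n)$ or the tail.*

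The next theorem measures how much negative weight is needed.

**THEOREM 2.3.** *Let $m(n)=\lceil n^\beta\rceil$, $0<\beta<1$, and $0\le\gamma<(1-\beta)/2$. Some scheme of size $m(n)$ with $E\sum_i|W_{ni}|=O(n^\gamma)$ is strongly consistent at $X$ if and only if $E|X|^{r/(\beta+\gamma)}<\infty$.*

In the proofs we take $W_1,W_2,\dots$ independent, which does not affect (1.2). For an integrable $Y$ with i.i.d. copies $Y_i$, independent of the weights, put $T_n(Y)=\sum_iV_{ni}Y_i$. Call $Y$ *good* if $T_n(Y)\to0$ a.s. By the strong law of large numbers, (1.2) says that $X^r$ is good.

With $p=1+\delta/r$, strong consistency on all of $L^{r+\delta}$ is equivalent to every $Y\in L^p$ being good. Indeed, $Y^+$ and $Y^-$ are $r$th powers and $T_n$ is linear. Note that $\beta_0=2/p-1$. We write $I_N$ for the set of integers in $(N/2,N]$.

Four lemmas are needed. The first uses the two-copy argument found in Diaconis and Freedman [17].

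**LEMMA 2.4.** Let $V_n'$ be an independent copy of $V_n$. A scheme has size $m(n)$ if and only if
$$m(n)\|V_n\|_2^2\to1\quad\text{and}\quad m(n)\|V_n-V_n'\|_2^2\to2\quad\text{in probability}. \tag{2.1}$$
The three schemes above have size $m(n)$. They reproduce the normal limit for all data of variance one.

PROOF. Write $m=m(n)$, and let $\varphi_n$ be the conditional characteristic function of $\sqrt m\,T_n(X)$. Convergence to $N(0,1)$ in probability is equivalent to $E\varphi_n(t)\to e^{-t^2/2}$ and $E|\varphi_n(t)|^2\to e^{-t^2}$ for all $t$. For normal data these expectations are
$$E\exp(-t^2m\|V_n\|_2^2/2)\quad\text{and}\quad E\exp(-t^2m\|V_n-V_n'\|_2^2/2).$$
The continuity theorem for Laplace transforms gives the first assertion. If (2.1) holds and $\sqrt m\|V_n\|_\infty\to0$, Lindeberg's theorem, applied given the weights, yields the same limits for all data of variance one.

For the sign and block schemes, $\sqrt m\|V_n\|_\infty\le2/\sqrt n$ and $m\|V_n\|_2^2\to1$ in probability. For the sign scheme, $m\langle V_n,V_n'\rangle=n^{-1}\sum e_ie_i'-\bar e_n\bar e_n'\to0$ in probability. For the block scheme, $m\langle V_n,V'_n\rangle$ has mean zero and variance at most $1/J$. The rescaled scheme is covered by the bootstrap central limit theorem [2], which holds for every $k(n)\to\infty$. ∎

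**LEMMA 2.5.** (a) Let $b_n>0$, with $b_n/n^\theta$ nondecreasing for some $\theta>0$. Suppose that $P(\|V_n\|_\infty\ge c/b_n)\ge c$ for some $c>0$ and all large $n$. Then every good $Y$ satisfies $\sum_nP(|Y|>b_n)<\infty$.

(b) If $p>1$ and every $Y\in L^p$ is good, there is $K>0$ such that, for all large $N$, the set
$$G_N=\{n\in I_N:\ P(\|V_n\|_\infty\le KN^{-1/p})\ge1/2\}$$
has at least $N/4$ elements.

PROOF. Suppose that $N_{j+1}\ge2N_j$, $h_j\to\infty$, and
$$\liminf_j\frac1{N_j}\sum_{n\in I_{N_j}}P(\|V_n\|_\infty\ge1/h_j)>0. \tag{2.2}$$
We claim that every good $Y$ satisfies
$$\sum_jN_jP(|Y|\ge h_j)<\infty. \tag{2.3}$$

Let $Z=Y-Y'$ be the symmetrization of $Y$, which is also good. Given the weights and all the $|Z_i|$, the inequality $|T_n(Z)|\ge\max_i|V_{ni}Z_i|$ has probability at least $1/2$. Hence $\max_i|V_{ni}Z_i|\to0$ a.s.

Suppose that (2.3) fails. For large $j$ we have $P(|Z|\ge h_j/2)\ge\frac12P(|Y|\ge h_j)$. So, almost surely, infinitely many of the disjoint intervals $(N_j/4,N_j/2]$ contain an index $i_j$ with $|Z_{i_j}|\ge h_j/2$. Since the weights are identically distributed,
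$$P(|V_{ni}|\ge1/h_j)\ge n^{-1}P(\|V_n\|_\infty\ge1/h_j),\qquad i\le n.$$
Given the $Z_i$, the events $\{|V_{ni_j}|\ge1/h_j\}$, for these $j$ and $n\in I_{N_j}$, are independent. By (2.2) their probabilities have infinite sum. Thus $\max_i|V_{ni}Z_i|\ge1/2$ infinitely often, a contradiction. This proves the claim.

For (a), take $N_j=2^j$ and $h_j=b_{2^j}/c$. Then $h_j\le b_{2^{j+s}}$ for a fixed $s$, and (2.3) gives the result by Cauchy condensation.

If (b) fails, choose $N_j$ at which it fails with $K=2^j$, so large that $N_{j+1}\ge2N_j$ and $h_j=2^{-j}N_j^{1/p}\to\infty$. Then (2.2) holds. Take events $A_j$ with $P(A_j)=1/N_j$. The variable $Y=\sum_jh_j1_{A_j}$ lies in $L^p$ and violates (2.3). ∎

Put $\psi(z)=\log\cosh z$. This function is even and convex, and
$$\tfrac13\min(z^2,|z|)\le\psi(z)\le\min(z^2,|z|),\qquad\psi(Az)\le A^2\psi(z)\quad(A\ge1). \tag{2.4}$$

The next lemma is the main step. It compares a permutation statistic from below with a sum of random signs, at probability level $1/n$. For upper tail bounds see Albert [18]. Switching within pairs is a standard device, used for instance in [19] for small-ball estimates. The last step is the Kahane–Hoffmann-Jørgensen iteration; see [20].

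**LEMMA 2.6.** Let $n\ge128$, $l=\lfloor n/128\rfloor$, and $v,x\in\mathbb R^n$ with $\sum v_i=0$. Put $y_j=x_{2j-1}-x_{2j}$ and $T=\sum_iv_{\pi(i)}x_i$, where $\pi$ is a uniform random permutation. If $t>0$ and $P(|T|>t)<1/(8n)$, then
$$\|v\|_2\max_{j\le l}|y_j|\le4t\sqrt{\log n}\qquad\text{or}\qquad\sum_{j\le l}\psi\Big(\frac{\|v\|_2\,y_j\log n}{32\,t\sqrt n}\Big)\le\log n. \tag{2.5}$$

PROOF. Assume $v\ne0$. Subtract a median of the $v_i$ from each of them to obtain $u_i$, and relabel so that $|u_1|\ge\dots\ge|u_n|$. Since $\sum v_i=0$, we have $\|u\|_2\ge\|v\|_2$. For each $i$, at least $n/2$ indices $i'$ satisfy $u_iu_{i'}\le0$, and for these $|u_i-u_{i'}|\ge|u_i|$.

*Step 1: the largest weight.* Put $d_j=|u_{\pi(2j-1)}-u_{\pi(2j)}|$ and $U=\sum_{j\le l}e_jd_jy_j$, with signs independent of $\pi$. Condition on the unordered pairs $\{\pi(2j-1),\pi(2j)\}$, $j\le l$, and on the remaining values of $\pi$. Then $T$ has the law of a constant plus $U/2$. By symmetry,
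$$P(|U|>2t)\le2P(|T|>t)<1/(4n). \tag{2.6}$$
Also $P(d_j\ge|u_1|)\ge1/(2n)$, and therefore $P(|U|\ge|u_1y_j|)\ge1/(4n)$. It follows that
$$|u_1y_j|\le2t,\qquad j\le l. \tag{2.7}$$
Let $L=\lceil\log n\rceil$. If $2Lu_1^2\ge\|v\|_2^2$, then (2.7) gives the first alternative in (2.5). Otherwise put $a_s=|u_{\max(s,L)}|$ for $s\le n$, so that $\sum_sa_s^2\ge\|v\|_2^2/2$.

*Step 2: independent minorants.* Let $D_j$ be the event that, for every $s$ with $L\le s\le n$, at most $s/2$ of $\pi(1),\dots,\pi(2j)$ lie in $\{1,\dots,s\}$. These events decrease in $j$. Since $2l/n\le1/64$, a union bound gives
$$P(D_l^c)\le\sum_{s\ge L}2^s64^{-s/2}=\tfrac43\,4^{-L}\le1/n.$$

Condition on $\pi(1),\dots,\pi(2j-2)$, and suppose that $D_{j-1}$ holds. For $s\ge L$, the probability of $\pi(2j-1)\le s$ is at least $s/(2n)$. Given also $\pi(2j-1)$, the probability of $u_{\pi(2j-1)}u_{\pi(2j)}\le0$ is at least $(n/2-2l)/n\ge1/4$. Hence $d_j\ge a_s$ has conditional probability at least $s/(8n)$. This remains true for $s<L$, because then $a_s=a_L$.

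Let $\zeta$ have the law that puts mass $1/(8n)$ at each $a_s$ and the remaining mass at $0$. Define $d_j'=d_j$ on $D_{j-1}$ and $d'_j=a_1$ otherwise. The conditional law of $d_j'$ given $\pi(1),\dots,\pi(2j-2)$ always dominates the law of $\zeta$ stochastically. Successive quantile coupling, on an enlarged space, gives i.i.d. copies $\zeta_j$ of $\zeta$ with $\zeta_j\le d'_j$. We take the signs independent of all these variables.

Put $S=\sum_{j\le l}e_j\zeta_jy_j$. The contraction principle [20, Theorem 4.4] states that $P(|\sum e_j\alpha_jc_j|>z)\le2P(|\sum e_jc_j|>z)$ for constants $c_j$ and $|\alpha_j|\le1$. Applying it conditionally on $\pi$ and the $\zeta_j$, on the event $D_l$, and using (2.6), we get
$$P(|S|>2t)\le2P(|U|>2t)+1/n\le2/n.$$

*Step 3: an exponential moment.* The terms of $S$ are independent, symmetric and, by (2.7), bounded by $2t$. Stop the partial sums whenever they have moved by more than $2t$ since the previous stop. Between stops they move by at most $4t$. Lévy's inequality, applied with the terms after any fixed index placed first, shows that the conditional probability of one more stop is at most $2P(|S|>2t)\le4/n$. Thus $P(|S|>4tk)\le(4/n)^k$ for integers $k\ge0$. With $\lambda=(\log n)/(8t)$,
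$$Ee^{\lambda S}\le\sum_{k\ge0}n^{(k+1)/2}(4/n)^k\le2\sqrt n\le n.$$
On the other hand, $z\mapsto\cosh\sqrt z$ is convex and $E\zeta^2\ge\|v\|_2^2/(16n)$. By Jensen's inequality,
$$Ee^{\lambda S}=\prod_{j\le l}E\cosh(\lambda\zeta y_j)\ge\prod_{j\le l}\cosh\Big(\frac{\lambda\|v\|_2y_j}{4\sqrt n}\Big).$$
Taking logarithms gives the second alternative. ∎

**LEMMA 2.7.** For the rescaled scheme put $b_n=\sqrt{k(n)m(n)}$. Let $p>1$ and $q=\min(p,2)$. If $\liminf b_n/n^{1/p}>0$ and $k(n)/b_n^q=O(n^{-\theta})$ for some $\theta>0$, then every $Y\in L^p$ is good.

PROOF. Almost surely, $\max_{i\le n}|Y_i|=o(b_n)$ and $\sum_{i\le n}|Y_i|^q=O(n)$. Fix such data and $\epsilon>0$, and put $\alpha=\epsilon\theta/2$. For large $n$, $T_n(Y)$ is a sum of $k(n)$ independent centered variables bounded by $\alpha$. Their total variance is
$$s_n^2\le\frac{k(n)}{nb_n^2}\sum_{i\le n}Y_i^2=O(k(n)/b_n^q)=O(n^{-\theta}).$$
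Bennett's inequality gives $P^*(|T_n(Y)|>\epsilon)\le2(es_n^2/(\alpha\epsilon))^{\epsilon/\alpha}=O(n^{-2})$. ∎

We prove Theorem 2.2 first, since Theorem 2.1(ii) depends on it.

**PROOF OF THEOREM 2.2.** Put $\Psi_n(z)=\frac n{\log n}\psi\big(\frac{z\log n}{B_n}\big)$. By (2.4),
$$\tfrac13\Phi_n\le\min(\Psi_n,n)\le\Phi_n. \tag{2.8}$$
Lemma 2.4 gives (b)$\Rightarrow$(a).

*(a)$\Rightarrow$(c).* By (2.1), $\|V_n\|_\infty\ge\|V_n\|_2/\sqrt n\ge1/(2B_n)$ with probability tending to one. Lemma 2.5(a) gives the convergence of the series in (c).

Let $y_j=Y_{2j-1}-Y_{2j}$ and $l_N=\lfloor N/256\rfloor$, and put
$$M_N=\max_{j\le l_N}|y_j|,\qquad H_N=\frac1N\sum_{j\le l_N}\Psi_N(y_j).$$
We show that $H_N\to0$ a.s. Fix $0<\epsilon\le1/128$ and data for which $\sum_nP^*(|T_n(Y)|>\epsilon)<\infty$. For every large $N$, some $n\in I_N$ has $P^*(|T_n(Y)|>\epsilon)<1/(16n)$.

A uniform random permutation does not change the law of $V_n$. Also, $\|V_n\|_2\ge\frac12m(N)^{-1/2}$ with probability at least $1/2$. Hence some $v$ with $\|v\|_2\ge\frac12m(N)^{-1/2}$ satisfies the hypothesis of Lemma 2.6 with $x_i=Y_i$ and $t=\epsilon$. Since $\log n\ge\frac12\log N$, we conclude that
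$$M_N\le8\epsilon\sqrt{m(N)\log N}\qquad\text{or}\qquad\sum_{j\le l_N}\psi\Big(\frac{y_j\log N}{128\,\epsilon B_N}\Big)\le\log N.$$

In the second case, convexity gives $H_N\le128\epsilon$. In the first case we use (2.4) and the strong law to write, for large $N$,
$$H_N\le(1+E|Y|)\,\frac{M_N\log N}{m(N)}.$$
If $m(N)\ge(\log N)^3$, the fraction is at most $8\epsilon$. Under the tail assumption instead, $P(|y_1|>t)\ge\frac12e^{-\sqrt{2t}}$ for large $t$, so that
$$P\big(M_N\le\tfrac18(\log N)^2\big)\le\exp\big(-l_N/(2\sqrt N)\big).$$
Thus $M_N>\frac18(\log N)^2$ eventually, almost surely, and the fraction is at most $64\epsilon^2(\log N)^2/M_N\le512\epsilon^2$. Since $\epsilon$ is arbitrary, $H_N\to0$ a.s.

It follows that $Ee^{-H_N}\to1$. Independence and the inequality $1-e^{-z}\ge\frac12\min(z,1)$ give
$$Ee^{-H_N}\le\exp\Big(-\frac{l_N}{2N}E\min(\Psi_N(y_1),N)\Big).$$
By (2.8), $E\Phi_N(Y_1-Y_2)\to0$.

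We also have
$$m(N)/\log N\to\infty. \tag{2.9}$$
Otherwise the tail assumption is in force, so $Y$ is nondegenerate, and $m(N)\le C\log N$ along a subsequence. Along it $\liminf\Phi_N(z)\ge z^2/C$, which contradicts Fatou's lemma.

Finally, choose $c$ with $P(|Y|\le c)\ge1/2$. If $|Y_1|>2c$ and $|Y_2|\le c$, then $|Y_1|\le2|Y_1-Y_2|$. Therefore
$$E\Phi_N(Y)\le\frac{4c^2\log N}{m(N)}+8E\Phi_N(Y_1-Y_2)\to0.$$

*(c)$\Rightarrow$(b).* For the sign scheme, $T_n(Y)=B_n^{-1}\sum_ie_i(Y_i-\bar Y_n)$. For $A\ge1$, convexity and (2.4) give
$$\sum_{i\le n}\Psi_n(A(Y_i-\bar Y_n))\le\sum_{i\le n}\Psi_n(2AY_i)\le4A^2n\Delta_n,\qquad\Delta_n:=\frac1n\sum_{i\le n}\Psi_n(Y_i).$$
The exponential Markov inequality with parameter $A\log n$ yields
$$P^*(|T_n(Y)|>\epsilon)\le2n^{-A\epsilon+4A^2\Delta_n}.$$
Since $A$ is arbitrary, it is enough to prove that $\Delta_n\to0$ a.s.

Let $N=2^j$. By (c), $\sum_j2^jP(|Y|>B_{2^j})<\infty$. So, almost surely for large $j$, all $i\le2N$ satisfy $|Y_i|\le B_N$, and hence $\Psi_N(Y_i)\le N$. By (2.4) and (2.8),
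$$\max_{N\le n<2N}\Delta_n\le4\sum_{i\le2N}Z_i,\qquad Z_i:=\Phi_N(Y_i)/N\le\min(1,|Y_i|/B_N).$$
By (c), $NEZ_1\to0$. Since $Z_1\le1$ and $(EZ_1^2)^2\le EZ_1\,EZ_1^3$,
$$E\Big(\sum_{i\le2N}(Z_i-EZ_i)\Big)^4\le C\big(NEZ_1^4+N^2(EZ_1^2)^2\big)\le C'NE\min(1,|Y|/B_N)^3.$$
The last bound is summable over $j$. Indeed, let $j_0$ be the first $j\ge0$ with $B_{2^j}\ge|Y|$. As $B_{2N}\ge\sqrt2B_N$, we have $\sum_j2^j\min(1,|Y|/B_{2^j})^3\le C2^{j_0}$, and
$$E2^{j_0}=1+\sum_{j\ge0}2^jP(|Y|>B_{2^j})<\infty.$$
Thus $\Delta_n\to0$ a.s. ∎

**PROOF OF THEOREM 2.1.** Let $p=1+\delta/r$.

*Part (iii).* Sufficiency is Lemma 2.7 with $k=m$. For necessity, nonnegative weights have $\|V_n\|_1\le2$. By (2.1), with probability tending to one,
$$\|V_n\|_\infty\ge\|V_n\|_2^2/2\ge1/(4m(n)).$$
Taking $n\in G_N$ in Lemma 2.5(b) gives $m(N)\ge N^{1/p}/(4K)$ for large $N$.

*Part (ii).* Let $Y_0\ge0$ have tail $e^{-\sqrt t}$. If $p\ge2$, sufficiency follows from Theorem 2.2, because $B_n\ge\sqrt n$ and $E\Phi_n(Y)\le EY^2\log n/m(n)$. Necessity is (2.9) for $Y=Y_0$.

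Now let $p<2$ and $t_n=B_n/\log n$. The condition in the table says that $\liminf t_n^p(\log n)/n>0$. For $n\ge3$,
$$\frac n{\log n}P(|Y|\ge t_n)\le E\Phi_n(Y)\le\frac n{\log n}E\min\Big(\frac{Y^2}{t_n^2},\frac{|Y|}{t_n}\Big). \tag{2.10}$$
Suppose the condition holds and $Y\in L^p$. By dominated convergence, $t^pE\min(Y^2/t^2,|Y|/t)\to0$ as $t\to\infty$. Also $B_n\ge n^{1/p}$ eventually. So (c) holds, and $Y$ is good for the sign scheme.

If the condition fails, choose $n_j\uparrow\infty$, $n_j\ge3$, with $t_{n_j}^p(\log n_j)/n_j\le2^{-jp}$. Choose events $A_j$ of probability $(\log n_j)/n_j$. Then $Y=Y_0+\sum_jt_{n_j}1_{A_j}$ lies in $L^p$, and $E\Phi_{n_j}(Y)\ge1$ by (2.10). By Theorem 2.2, no exchangeable scheme of size $m(n)$ is strongly consistent at $X=Y^{1/r}$.

*Part (i), sufficiency.* Put $S_i=\sum_{j\le i}(Y_j-EY)$. A sum of these centered terms over a circular block is at most $3\max_{i\le n}|S_i|$ in absolute value. So the block scheme satisfies
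$$|T_n(Y)|\le6J(n)B_n^{-1}\max_{i\le n}|S_i|.$$
If $p<2$, the maximum is $o(n^{1/p})$ a.s. by the Marcinkiewicz–Zygmund law, and we take $J(n)\to\infty$ so slowly that $J(n)^2=O(m(n)/n^{\beta_0})$. If $p\ge2$, the maximum is $O(\sqrt{n\log\log n})$ a.s. by the law of the iterated logarithm, and we take $J(n)^2=o(m(n)/\log\log n)$.

*Part (i), necessity for $p<2$.* Suppose that every $Y\in L^p$ is good and that $m(N)\le CN^{2/p-1}$ for infinitely many $N$. Below, $N$ runs through these values.

Take $K$ and $G_N$ from Lemma 2.5(b), and put $\kappa=1/(CK^2)$. For $n\in G_N$, let $\xi_n=N^{1/p}V_n/K$, and let $Q_n$ be the law of $\xi_n$ given $\|\xi_n\|_\infty\le1$. By (2.1), two independent vectors $z,z'$ with law $Q_n$ satisfy
$$\|z-z'\|_2^2\ge\kappa N \tag{2.11}$$
with probability tending to one, uniformly in $n\in G_N$.

Fix a large number $J$ and put $M=\lfloor e^{\kappa J/100}\rfloor$. Let $\eta_i$ be Bernoulli with mean $J/N$ and let $g_i$ be standard normal, all independent of each other and of the weights. Set $\Gamma(z)=\sum_{i\le n}\eta_ig_iz_i$.

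Consider fixed $z^1,\dots,z^M\in[-1,1]^n$ that satisfy (2.11) pairwise. For $a\ne b$, the sum $\frac14\sum_i\eta_i(z^a_i-z^b_i)^2$ has independent terms in $[0,1]$ and mean at least $\kappa J/4$. By the Chernoff and Chebyshev inequalities, outside an event of probability at most $M^2e^{-\kappa J/32}+1/J$,
$$\sum_{i\le n}\eta_i(z_i^a-z_i^b)^2\ge\kappa J/2\quad\text{for all }a\ne b,\qquad\sum_{i\le n}\eta_i\le2J.$$

Condition on such $\eta$. Sudakov's inequality [20, Theorem 3.18] states that $M$ centered jointly normal variables at mutual $L^2$ distance at least $d$ have expected maximum at least $cd\sqrt{\log M}$, with $c>0$ absolute. So $\max_a\Gamma(z^a)$ has conditional mean at least $2\rho J$, where $\rho>0$ depends only on $\kappa$. By the Gaussian Poincaré inequality, its conditional variance is at most the largest conditional variance of the $\Gamma(z^a)$, hence at most $2J$. Therefore $P(\max_a\Gamma(z^a)\ge\rho J)\ge7/8$ once $J$ is large in terms of $\kappa$.

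Now draw $z^1,\dots,z^M$ independently from $Q_n$. With $J$ fixed and $N$ large, (2.11) shows that the last probability is at least $3/4$. Put $q_n=Q_n\{z:\Gamma(z)\ge\rho J\}$, a function of $(\eta,g)$. Then
$$3/4\le E\min(1,Mq_n)\le P(q_n\ge1/(4M))+1/4.$$
So the proportion of $n\in G_N$ with $q_n\ge1/(4M)$ has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$.

On that event, given $(\eta,g)$, at least $N/16$ of the independent events $\{\Gamma(\xi_n)\ge\rho J\}$ have probability at least $1/(8M)$. Thus, for large $N$, the symmetric variables $Z_i=N^{1/p}\eta_ig_i/(K\rho J)$ satisfy
$$P\Big(\max_{n\in I_N}|T_n(Z)|\ge1\Big)\ge\frac14,\qquad E|Z|^p\le(K\rho)^{-p}J^{1-p}. \tag{2.12}$$

Since $p>1$, letting $J\to\infty$ produces $N_j\uparrow\infty$ and symmetric $Z^{(j)}$ with $\|Z^{(j)}\|_p\le2^{-j}$ that satisfy the first inequality of (2.12) at $N_j$. Take them independent and put $Y=\sum_jZ^{(j)}\in L^p$. The variables $Y$ and $2Z^{(j)}-Y$ have the same law, and their average is $Z^{(j)}$. Hence $P(\max_{n\in I_{N_j}}|T_n(Y)|\ge1)\ge1/8$ for all $j$. So $Y$ is not good, a contradiction.

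*Part (i), necessity for $p\ge2$.* Suppose that a standard normal $Y$ is good. For $N=4^j$ and $n\in I_N$ put
$$R_n=\sum_{N/4<i\le N/2}\min(m(n)V_{ni}^2,1).$$
By identical distribution and (2.1), $ER_n\ge\frac14E\min(m(n)\|V_n\|_2^2,1)\ge1/8$ for large $j$. As $R_n\le N$, we get $P(R_n\ge1/16)\ge1/(16N)$. So the event $F_j$ that $R_n\ge1/16$ for some $n\in I_N$ has probability at least $c=1-e^{-1/32}$.

Let $\mathcal F_j=\sigma(V_n,Y_n:n\le4^j)$, so that $F_j$ is independent of $\mathcal F_{j-1}$. On $F_j$, take the first $n\in I_N$ with $R_n\ge1/16$. Given $\mathcal F_{j-1}$ and all the weights, $T_n(Y)$ is normal with variance at least $1/(16m(N))$. Therefore, for $\epsilon>0$ and large $j$,
$$P\Big(\max_{n\in I_N}|T_n(Y)|>\epsilon/4\ \Big|\ \mathcal F_{j-1}\Big)\ge cP\big(|Y|>\epsilon\sqrt{m(N)}\big)\ge ce^{-\epsilon^2m(N)}.$$
Lévy's conditional Borel–Cantelli lemma gives $\sum_je^{-\epsilon^2m(4^j)}<\infty$. The terms are nonincreasing, so they are $o(1/j)$. Hence $m(4^j)\ge\epsilon^{-2}\log j$ eventually, for every $\epsilon$, and $m(n)/\log\log n\to\infty$. ∎

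**PROOF OF THEOREM 2.3.** Put $p=1/(\beta+\gamma)>1$. By (2.1) and Markov's inequality, for some $c>0$ and all large $n$,
$$\|V_n\|_\infty\ge\|V_n\|_2^2/\|V_n\|_1\ge cn^{-1/p}$$
with probability at least $1/2$. Lemma 2.5(a) shows that every good $Y$ is in $L^p$.

Conversely, take the rescaled scheme with $k=\lceil n^{\beta+2\gamma}\rceil$. Then $\sum_i|W_{ni}|\le1+2\sqrt{k/m(n)}=O(n^\gamma)$ and $b_n\sim n^{1/p}$. In Lemma 2.7, $k/b_n^q$ has order $n^{\beta+2\gamma-1}$ if $p\le2$, and order $n^{-\beta}$ if $p>2$. Both exponents are negative, so every $Y\in L^p$ is good. ∎

For algebraic sample sizes, Theorem 2.1 turns the hypothesis of [6] into a necessary and sufficient condition.

**COROLLARY 2.8.** Let $0<\delta\le r$ and $m(n)=\lceil n^\beta\rceil$ with $\beta>0$. Some scheme of size $m(n)$ is strongly consistent at every $X$ with $E|X|^{r+\delta}<\infty$ if and only if $\beta>\frac{r-\delta}{r+\delta}$. Its weights can be taken nonnegative if and only if $\beta\ge\frac r{r+\delta}$.

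**COROLLARY 2.9.** Let $m(n)=\lceil n^\beta\rceil$, $0<\beta<1$, and $q=2/(1+\beta)$. Some exchangeable scheme of size $m(n)$ is strongly consistent at $X$ if and only if
$$E|X|^{rq}<\infty\qquad\text{and}\qquad\lim_{t\to\infty}t^q(\log t)^{q-1}P(|X|^r>t)=0.$$

PROOF. The first condition is the series condition of Theorem 2.2(c). In (2.10), $n/\log n$ has the order of $t_n^q(\log t_n)^{q-1}$, and $t_{n+1}/t_n\to1$. So the left inequality shows that the second condition is necessary. For sufficiency, use the right inequality and
$$E\min(Y^2/t^2,|Y|/t)=\frac2{t^2}\int_0^tsP(|Y|>s)\,ds+\frac1t\int_t^\infty P(|Y|>s)\,ds.$$
Under the second condition this is $o(t^{-q}(\log t)^{1-q})$, because $1<q<2$. ∎

**REMARKS.** The gap in [6] is at its display (2.7). The series lemma is applied there to $|X_i|^{q_j}$, which requires $E|X|^{q_j-1+\delta}<\infty$. This has been assumed only for $q_j=2$. For example, let $r=1$, $m(n)=\lceil n^{1/4}\rceil$ and $EX^2<\infty=EX^4$. By Theorem 2.3 with $\gamma=0$, (1.2) fails for every nonnegative scheme of this size, contrary to Corollary 2.4 of [6]. By Theorem 2.2, it holds for the sign scheme.

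The requirement of identically distributed weights cannot simply be dropped. Take $k(n)\to\infty$ with $k\le n$ and $k=o(m(n))$. Let $V_{ni}=(e_i-\bar e_k)/\sqrt{km(n)}$ for $i\le k$ and $V_{ni}=0$ otherwise. Then (2.1) holds and every integrable $Y$ is good.

Some side assumption is also needed in Theorem 2.2. The rescaled scheme with $k=o(m(n))$ is strongly consistent at every bounded $X$, whereas (c) fails for nonzero $X$ when $m(n)=O(\log n)$.

All the lower bounds concern (1.2). They make no assertion about almost sure convergence under a specially chosen dependence between $W_1,W_2,\dots$.
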